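\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\cC{\mathcal{C}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator\Inf{Inf}
\DeclareMathOperator\sign{sign}

\title{Margin-free parity lower bounds for multi-head attention layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note extends the parity lower bound for self-attention layers from rational to piecewise rational post-processing, with no assumption on margins, weights, precision, or embedding dimension.
  In particular, if $h$ heads followed by a ReLU network of width $m$ and depth $\ell$ sign-represent the parity of $n$ bits, then $m^\ell \geq n/(h\log n)^{O(\ell)}$.
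  For constant depth and $n^{o(1)}$ heads, the optimal width is therefore $n^{1/\ell-o(1)}$.
  For rational post-processing of degree $p$, the exact threshold is $2hp+1 \geq n$.
\end{abstract}

\section{Introduction}

\citet{hsu} proved that $h$ self-attention heads followed by a rational function of degree $p$ need $hp \geq n/4$ to sign-represent the parity of $n$ bits.
A ReLU network is only piecewise rational, and that theorem reaches it through uniform approximation.
For width $m$ and depth $\ell$, the resulting bound is $hm^\ell\ln(2\ell/\gamma)^{2\ell}=\Omega(n)$, assuming normalized weights, bounded inputs, and margin $\gamma$.
It is vacuous once $\gamma \leq \exp(-n^{1/(2\ell)})$.
Subsequent work found exact head counts for polynomial post-processing~\citep{hsuxu} and linear post-processing~\citep{rajaraman,viswanathan}, in models with a separate query token.

Less is known about ReLU post-processing without a margin.
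\citet{kozachinskiy} rule out transformers of fixed size by bounding average sensitivity.
Even with the optimal sensitivity bound for polynomial threshold functions~\citep{openai}, this method cannot prove a width bound above order $\sqrt n$, because one head and $O(\sqrt n)$ gates can agree with parity on $99\%$ of inputs.
If there is one head and its output depends only on the number of ones, it suffices to count sign changes along a segment~\citep[e.g.,][]{zhuchiang}.
With position-specific embeddings, even one head leads to the problem of slicing all edges of the cube by hyperplanes, for which \citet{xie} recently obtained a lower bound of $n^{1-O(1/\sqrt{\log n})}$.
With $h$ heads, the hyperplanes become hypersurfaces of degree $h$.

This note proves a lower bound for piecewise rational post-processing with arbitrary real parameters.
At constant depth, its dependence on the width is optimal up to logarithmic factors.
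Its dependence on the number of heads is polynomial, so the number of heads may grow as a power of $n$.
For the usual feed-forward block with one hidden layer, it gives
\begin{equation*}
  m = \Omega\left(\frac{n}{h^7\log^9 n}\right),
\end{equation*}
while $m=n$ suffices with one head.
We do not determine the best exponent of $h$; when the margin is inverse polynomial, the bound of \citet{hsu} remains the stronger one.

\section{Definitions}

Logarithms are to base $2$, and $h,m,p,k$ denote positive integers.
The first definition is the model of \citet{hsu}.

\begin{definition}
  A \emph{self-attention head} is a map $A \colon \{0,1\}^n \to \R^d$ given by
  \begin{equation*}
    A(x)=\frac{\sum_{i=1}^n \exp(\langle \mathsf Q(x_n),\mathsf K_i(x_i)\rangle)\,\mathsf V_i(x_i)}
    {\sum_{i=1}^n \exp(\langle \mathsf Q(x_n),\mathsf K_i(x_i)\rangle)} .
  \end{equation*}
  Here $\mathsf Q$ and $\mathsf K_i$ are any maps from $\{0,1\}$ to an inner product space, and $\mathsf V_i$ is any map from $\{0,1\}$ to $\R^d$.
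  A \emph{layer with $h$ heads post-processed by $u$} is $T(x)=u(Y(x))$, where $Y=A_1+\dots+A_h$.
  It \emph{sign-represents parity} if $T(x)>0$ exactly when $x_1+\dots+x_n$ is odd.
\end{definition}

\begin{definition}
  Let $\mathcal F$ be a family of real functions on a set.
  The \emph{$(0,m)$-partition} of the set has a single cell.
  An \emph{$(\ell,m)$-partition by $\mathcal F$} is obtained from an $(\ell-1,m)$-partition by choosing $f_1,\dots,f_m\in\mathcal F$ separately for each cell, and splitting that cell according to the pattern $(\one\{f_j>0\})_{j\in[m]}$.
\end{definition}

\begin{definition}
  A function $u$ on $\R^d$ is \emph{piecewise rational of depth $\ell$, width $m$, and degree $p$} if there is an $(\ell,m)$-partition of $\R^d$ by affine functions such that, on each cell, $u$ is a ratio of two polynomials of degree at most $p$.
  Denominators must be nonzero wherever they are evaluated.
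  No continuity is required.
  Depth $0$ gives the rational functions of degree at most $p$.
\end{definition}

\begin{definition}
  A \emph{ReLU network of width $m$ and depth $\ell$} has $\ell$ hidden layers of at most $m$ gates each.
  A gate applies $t\mapsto\max\{0,t\}$ to an affine function of the input and of the gates in earlier layers.
  The output is an affine function of the input and all gates.
  The coefficients are unrestricted real numbers.
\end{definition}

The remaining two definitions are used in the proofs.

\begin{definition}
  A function $f$ on $\{0,1\}^n$ is a \emph{polynomial of order $k$} if $f(x)=F(\sum_i x_ia_i)$ for some $a_1,\dots,a_n\in\R^k$ and some polynomial $F$ on $\R^k$ of degree at most $k$.
\end{definition}

\begin{definition}
  A \emph{subcube} $\cC\subseteq\{0,1\}^n$ is obtained by fixing some coordinates; the others are \emph{free}.
  For a set $I$ of free coordinates, an \emph{$I$-fiber} is a subcube of $\cC$ whose set of free coordinates is $I$.
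  A \emph{weight of degree $D$} on $\cC$ is a function $w$, not identically zero on $\cC$, that is a sum of squares of polynomials of degree at most $D$.
  Its \emph{distribution} is $\mu=w/\sum_{x\in\cC}w(x)$.
  The \emph{influence} of a free coordinate $i$ is
  \begin{equation*}
    \Inf_i(\mu)\coloneqq\frac14\sum_{x\in\cC}\left(\sqrt{\mu(x)}-\sqrt{\mu(x^i)}\right)^2,
  \end{equation*}
  where $x^i$ is $x$ with its $i$th bit flipped.
\end{definition}

\section{Lower bound}

\begin{theorem}\label{thm:main}
  There is a universal constant $C$ for which the following statements hold for all $n\geq2$.
  Consider layers with $h$ heads, of any value-embedding dimension, post-processed by a piecewise rational function of depth $\ell$, width $m$, and degree $p$.
  \begin{enumerate}
    \item[(a)] If $\ell\geq1$ and such a layer sign-represents parity on $n$ bits, then
      \begin{equation*}
        \left(Cmh^2\log^3n\right)^{\ell}\left(h^2p^2+h^5\log^5n\right)\log n\geq n .
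      \end{equation*}
    \item[(b)] If $\ell=0$ and such a layer sign-represents parity on $n$ bits, then $2hp+1\geq n$.
    \item[(c)] If $(2hp+1)(m+1)^\ell\geq n$, then some such layer sign-represents parity on $n$ bits.
  \end{enumerate}
\end{theorem}

Part~(a) is the main result.
Parts~(b) and~(c) adapt the arguments of \citet{hsuxu} and \citet{rajaraman} to the present model.

To prove~(a), we build a low-degree weight whose distribution is concentrated on a single cell.
Such a distribution is nearly uniform along most coordinates, so the cell fills most of some subcube, where one rational function must then agree with parity.
The weight is a product of the polynomials of \citet{newman}.
These were applied to parity by \citet{paturisaks} and \citet{siu}, whose arguments need every gate to stay away from its threshold on all inputs.
Here we arrange for that to hold with high probability under the weight, by repeatedly fixing coordinates and rescaling the gates for which it fails.
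Reweighting by squares of polynomials appears in the work of \citet{abfr} and \citet{bks}.
The proof of \citet{xie} also shrinks a set of bad gates while fixing coordinates, using geometric displacements in place of weights.

We start with the rational representation used by \citet{kozachinskiy} and \citet{hsu}, keeping track of the number of linear forms involved.

\begin{lemma}\label{lem:rep}
  Let $Y$ be a sum of $h$ heads, and fix $x_n=0$.
  There is a positive function $\Delta$ on $\{0,1\}^{n-1}$ such that, for every polynomial $P$ of degree at most $p$, the function $\Delta^pP(Y)$ is a polynomial of degree at most $hp$.
  If $P$ is affine, then $\Delta P(Y)$ is a polynomial of order $2h$.
\end{lemma}

\begin{proof}
  With $x_n$ fixed, each summand in the numerator or denominator of a head depends on at most one bit, and so is affine.
  Thus $A_j=\mathsf N_j/\mathsf D_j$ with $\mathsf N_j$ and $\mathsf D_j$ affine and $\mathsf D_j>0$.
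  Take $\Delta=\prod_j\mathsf D_j$.
  Both $\Delta$ and the coordinates of $\Delta Y$ have degree at most $h$, which gives the first claim.
  For $P(z)=c_0+\langle c,z\rangle$, we have
  \begin{equation*}
    \Delta P(Y)=c_0\prod_{j}\mathsf D_j+\sum_{j}\langle c,\mathsf N_j\rangle\prod_{j'\neq j}\mathsf D_{j'} ,
  \end{equation*}
  a polynomial of degree at most $h$ in the $2h$ affine functions $\mathsf D_j$ and $\langle c,\mathsf N_j\rangle$.
\end{proof}

The next four lemmas concern $\{0,1\}^n$ with $n\geq2$ and $k,m\leq n$.
They use the parameters
\begin{gather*}
  b=\lceil\log n\rceil+1,\qquad L=9kb,\qquad N=30bL,\qquad W=20mNL,\\
  \varepsilon=\frac1{960b},\qquad K_0=\frac{16k^4L}{\varepsilon^2},\qquad \eta=\frac{\varepsilon}{K_0}.
\end{gather*}
Note that $W=O(mk^2b^3)$ and $1/\eta=O(k^5b^4)$.
The first lemma collects standard facts; see \citet{jones} for a regularity lemma like its last part.

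\begin{lemma}\label{lem:inf}
  Let $\mu$ be the distribution of a weight of degree $D$ on a subcube $\cC$.
  \begin{enumerate}
    \item[(a)] $\sum_i\Inf_i(\mu)\leq D$.
    \item[(b)] If $E\subseteq\cC$ contains at most a $\delta$ fraction of every $I$-fiber, then $\sqrt{\mu(E)}\leq\sqrt\delta+\sqrt{\sum_{i\in I}\Inf_i(\mu)}$.
    \item[(c)] There is a decision tree, of expected depth at most $D/\eta$ under $\mu$, such that at each leaf of positive probability all influences of the conditional distribution are at most $\eta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For $\phi\colon\cC\to\R$ with Fourier coefficients $\hat\phi(S)$, Parseval's identity gives
  \begin{equation}\label{eq:parseval}
    \frac14\sum_x(\phi(x)-\phi(x^i))^2=|\cC|\sum_{S\ni i}\hat\phi(S)^2 .
  \end{equation}

  (a) Write $\mu(x)=\|R(x)\|^2$ for a vector $R$ of polynomials of degree at most $D$.
  Then $|\sqrt{\mu(x)}-\sqrt{\mu(x^i)}|\leq\|R(x)-R(x^i)\|$.
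  Applying \eqref{eq:parseval} to each entry of $R$ and summing over $i$ gives $\sum_i\Inf_i(\mu)\leq D\sum_x\|R(x)\|^2=D$.

  (b) Let $\phi=\sqrt\mu$, and let $\bar\phi$ be its average over $I$-fibers.
  By \eqref{eq:parseval}, $\sum_x(\phi-\bar\phi)^2\leq\sum_{i\in I}\Inf_i(\mu)$.
  Since $\bar\phi$ is constant on fibers, $\sum_{x\in E}\bar\phi^2\leq\delta\sum_x\bar\phi^2\leq\delta$.
  The claim is now the triangle inequality in $\ell_2(E)$.

  (c) At each node of positive probability, query a coordinate whose influence for the conditional distribution exceeds $\eta$, if there is one.
  When $x_i$ is queried, the expected influence of each other coordinate is unchanged, and $i$ ceases to be free.
  So each query lowers the sum of the influences by more than $\eta$ in expectation.
  This sum is nonnegative and is initially at most $D$.
\end{proof}

The next lemma is where the structure of attention matters.
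It says that, after a few bits are revealed, a polynomial of order $k$ is unlikely to be far below its remaining maximum.
It is related to the Littlewood--Offord theorems of \citet{fks} and \citet{gk}, which treat bounded degree and dimension.
We need polynomial dependence on both, with no regularity assumption on the coefficients.

\begin{lemma}\label{lem:anti}
  Let $f$ be a polynomial of order $k$, and let $\cC$ be a subcube.
  There is a set $I$ of at most $K_0$ free coordinates such that
  \begin{equation*}
    E\coloneqq\left\{x\in\cC : |f(x')|>2^L|f(x)|\text{ for some $x'\in\cC$ with $x'_I=x_I$}\right\}
  \end{equation*}
  contains at most an $\varepsilon$ fraction of every $I$-fiber.
\end{lemma}

\begin{proof}
  Write $f(x)=F(v(x))$ with $v(x)=\sum_ix_ia_i\in\R^k$, and let $\partial_i$ denote the derivative in direction $a_i$.
  Put $t=K_0/k$, an integer.
  Choose disjoint sets $B_1,\dots,B_t$ of free coordinates in turn: among the vectors $a_i$ with $i$ free and not yet used, $B_s$ indexes a basis of their span with the largest volume.
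  (It is empty if the span is zero.
  These bases are barycentric spanners in the sense of \citet{ak}.)
  Let $I=\bigcup_sB_s$, so $|I|\leq K_0$, and let $J$ consist of the other free coordinates.
  By Cramer's rule, for every $j\in J$ and every $s$, the vector $a_j$ is a combination of $(a_i)_{i\in B_s}$ with coefficients in $[-1,1]$.

  Let $M=4k^2n$, and collect the derivatives of $F$ in the vector
  \begin{equation*}
    G(v)\coloneqq\left(M^{-q}\,\partial_{j_1}\dotsm\partial_{j_q}F(v)\right)_{0\leq q\leq k,\ j_1,\dots,j_q\in J}.
  \end{equation*}
  Say that $v$ is \emph{$i$-steep} if $\|\partial_iG(v)\|>2k\|G(v)\|$, and let $\chi_i(v)$ be the indicator of this event.

  \emph{Step 1: if $x\in E$, then $\sum_{i\in I}\chi_i(v(x))\geq t$.}
  Suppose that, for some $s$, the point $v=v(x)$ is not $i$-steep for any $i\in B_s$.
  Then $\|\partial_jG(v)\|\leq2k^2\|G(v)\|$ for all $j\in J$.
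  Derivatives of $F$ of order $k+1$ vanish, so
  \begin{equation*}
    \|G(v)\|^2=F(v)^2+M^{-2}\sum_{j\in J}\|\partial_jG(v)\|^2\leq F(v)^2+\tfrac14\|G(v)\|^2 .
  \end{equation*}
  Hence $\|G(v)\|\leq2|F(v)|$.
  If $x'\in\cC$ and $x'_I=x_I$, then $v(x')-v$ is a combination of $(a_j)_{j\in J}$ with coefficients in $[-1,1]$.
  Taylor's formula and $nM\leq n^6$ give
  \begin{equation*}
    |f(x')|\leq\sum_{q=0}^k\frac{(nM)^q}{q!}\|G(v)\|\leq2e\,n^{6k}|f(x)|\leq2^L|f(x)| .
  \end{equation*}
  So $x\notin E$.

  \emph{Step 2: for all $v$ and $i$, the point $v+qa_i$ is $i$-steep for at most $2k$ integers $q$.}
  If $\varphi$ is a univariate polynomial of degree at most $k$ and $|\varphi'(q)|>2k|\varphi(q)|$, then $\varphi\neq0$ and $q$ is at distance less than $1/2$ from a complex root of $\varphi$.
  This holds for at most $k$ integers $q$.
  Apply this to $\varphi(q)=\langle\omega,G(v+qa_i)\rangle$, where $\omega$ is a standard Gaussian vector.
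  If $v+qa_i$ is $i$-steep, the two centered jointly Gaussian variables $\varphi'(q)\pm2k\varphi(q)$ have positive covariance.
  Their product $\varphi'(q)^2-4k^2\varphi(q)^2$ is then positive with probability at least $1/2$.
  Taking expectations proves the claim.

  \emph{Step 3: few coordinates are steep on average.}
  Let $x$ be uniform on an $I$-fiber.
  For integers $q$, set $\psi(q)=\sign(q)\max\{0,1-(|q|-1)/(kn)\}$, with $\psi(0)=0$, and define
  \begin{equation*}
    \xi_i(v)\coloneqq\sum_{q}\psi(q)\,\chi_i(v-qa_i) .
  \end{equation*}
  The difference $\psi(q+1)-\psi(q)$ equals $1$ for $q\in\{-1,0\}$ and is at least $-1/(kn)$ otherwise.
  By Step~2,
  \begin{equation*}
    |\xi_i(v)|\leq2k
    \qquad\text{and}\qquad
    \xi_i(v+a_i)-\xi_i(v)\geq\chi_i(v)+\chi_i(v+a_i)-\frac2n .
  \end{equation*}
  Averaging over $x_i$ with the other bits fixed, and then summing over $i\in I$, yields
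  \begin{equation}\label{eq:rad}
    \E\sum_{i\in I}\chi_i(v(x))
    \leq1+\E\sum_{i\in I}(2x_i-1)\,\xi_i(v(x))
    \leq1+\E\max_{\zeta\in\Xi}\sum_{i\in I}(2x_i-1)\zeta_i ,
  \end{equation}
  where $\Xi=\{(\xi_i(v))_{i\in I}:v\in\R^k\}$.

  The vector $(\xi_i(v))_{i\in I}$ is determined by which of at most $2n^3$ polynomials of degree at most $2k$ are positive at $v$.
  \citet{warren} showed that $r\geq k$ polynomials of degree at most $2k$ on $\R^k$ have at most $(8er)^k$ sign patterns without zeros.
  The same bound applies to patterns of positivity: pick one point for each pattern, and subtract a sufficiently small positive constant from every polynomial.
  So $|\Xi|\leq(16en^3)^k\leq2^L$.
  By the finite class lemma of \citet{massart}, the last expectation in \eqref{eq:rad} is at most $\max_{\zeta\in\Xi}\|\zeta\|\sqrt{2\ln|\Xi|}\leq2k\sqrt{2ktL}$.
  Thus \eqref{eq:rad} is at most $4k\sqrt{ktL}$.
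  Step~1 and Markov's inequality give $\Pr(x\in E)\leq4k\sqrt{kL/t}=\varepsilon$.
\end{proof}

We can now concentrate a weight on one sign pattern of $m$ polynomials, while keeping a previously unlikely event unlikely.

\begin{lemma}\label{lem:pin}
  Let $f_1,\dots,f_m$ be polynomials of order $k$, let $\mu$ be the distribution of a weight $w$ of degree $D_0$ on a subcube $\cC_0$, and let $E\subseteq\{0,1\}^n$.
  Let $\kappa$ be a positive integer, and put $D=D_0+\kappa W$.
  There are a subcube obtained from $\cC_0$ by fixing at most $16bD/\eta$ more coordinates, a weight of degree $D$ on it with distribution $\tilde\mu$, and a pattern $\sigma\in\{0,1\}^m$ such that
  \begin{equation*}
    \tilde\mu\Bigl(E\cup\bigl\{x:(\one\{f_j(x)>0\})_{j\in[m]}\neq\sigma\bigr\}\Bigr)\leq2^{\kappa W}\mu(E)+2m\,2^{-\kappa} .
  \end{equation*}
\end{lemma}

\begin{proof}
  By subtracting a small positive constant, we may assume that no $f_j$ vanishes on $\{0,1\}^n$; this changes neither orders nor patterns.
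  Define
  \begin{equation*}
    \nu(t)=\prod_{r=0}^{N-1}\frac{t+2^{-r}}{1+2^{-r}},\qquad
    g^{(1)}(t)=\tfrac12\nu(t)^{2\kappa},\qquad
    g^{(0)}(t)=\tfrac12\nu(-t)^{2\kappa},\qquad
    g=g^{(0)}+g^{(1)} .
  \end{equation*}
  We have $|\nu(-|t|)|\leq\nu(|t|)$, and
  \begin{align}
    \tfrac12\max\{|t|,2^{-N}\}^{2\kappa N}\leq g(t)&\leq1 &&\text{if }|t|\leq1,\label{eq:g1}\\
    g(t)&\leq2^{-\kappa N(N-3)} &&\text{if }|t|\leq2^{-N},\label{eq:g2}\\
    g^{(\one\{t<0\})}(t)&\leq9^{-\kappa}g(t) &&\text{if }2^{-N}\leq|t|\leq1.\label{eq:g3}
  \end{align}
  For \eqref{eq:g1}, each factor of $\nu(|t|)$ lies between $\max\{|t|,2^{-N}\}$ and $1$.
  For \eqref{eq:g2}, the factor indexed by $r$ is at most $2^{1-r}$.
  For \eqref{eq:g3}, pick $r$ with $2^{-r-1}\leq|t|\leq2^{-r}$; this factor of $\nu(-|t|)$ is at most a third of the corresponding factor of $\nu(|t|)$.

  Put $\lambda=5\kappa NL$, so $\lambda\geq\max\{5,\log m\}$ and $4\lambda m=\kappa W$.
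  At stage $s=0,1,\dots,b$, we maintain a subcube $\cC$ on which $w$ is not identically zero, a set $S\subseteq[m]$, and a scale $M_j\geq\max_\cC|f_j|$ for each $j\in S$.
  Write
  \begin{equation*}
    t_j=\frac{f_j}{M_j},\qquad w_U=w\prod_{j\in U}g(t_j),\qquad Z(U)=\sum_{x\in\cC}w_U(x).
  \end{equation*}
  Each $w_U$ is a weight of degree $D$, since $\kappa Nkm\leq\kappa W$.
  The invariants are
  \begin{align}
    m-|S|&\leq2^{-s}m,\label{eq:i1}\\
    Z(S\setminus U)&\leq2^{5\lambda s|U|}Z(S)\qquad\text{for all }U\subseteq S,\label{eq:i2}\\
    \sum_{x\in\cC\cap E}w(x)&\leq2^{4\lambda m(1-2^{-s})}\mu(E)\,Z(S).\label{eq:i3}
  \end{align}
  They hold at stage $0$ with $\cC=\cC_0$ and $S=\emptyset$.
  Suppose they hold at stage $s$, and let $q=m-|S|$.
  If $q=0$, they also hold at stage $s+1$ with no change.
  Otherwise, we pass to the next stage in two steps.

  \emph{Step 1: restrict and rescale.}
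  Draw $x$ from the distribution of $w_S$, and run the tree from Lemma~\ref{lem:inf}(c).
  At the leaf reached, apply Lemma~\ref{lem:anti} to each $f_j$ with $j\notin S$, obtaining $I_j$ and $E_j$.
  By Lemma~\ref{lem:inf}(b) and $K_0\eta=\varepsilon$, each $E_j$ has conditional probability at most $4\varepsilon$.
  Now also query all coordinates in $\bigcup_{j\notin S}I_j$.
  Call the resulting random subcube $\cC'$, and set $M_j=\max_{\cC'}|f_j|$ for $j\notin S$.
  For these $j$, the inequality $|t_j(x)|<2^{-L}$ implies $x\in E_j$.

  Let $Z'$ denote the sums over $\cC'$, and let $\mu'$ be the distribution of $w_S$ on $\cC'$.
  A given subcube $\cC'$ is reached with probability $Z'(S)/Z(S)$.
  Hence, for every fixed $\phi\geq0$, the expectation of $\sum_{\cC'}\phi/Z'(S)$ is at most $\sum_\cC\phi/Z(S)$.
  With $\rho=\sum_{\cC\cap E}w/Z(S)$, we obtain
  \begin{align*}
    \E[\dim\cC-\dim\cC']&\leq D/\eta+mK_0\leq2D/\eta,\\
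    \E\sum_{j\notin S}\mu'\bigl(|t_j|<2^{-L}\bigr)&\leq4\varepsilon q,\\
    \E\sum_{U\subseteq S}\bigl(m2^{5\lambda s}\bigr)^{-|U|}\frac{Z'(S\setminus U)}{Z'(S)}&\leq(1+1/m)^m\leq4,\\
    \E\,\frac{\sum_{\cC'\cap E}w}{Z'(S)}&\leq\rho,
  \end{align*}
  where the third line uses \eqref{eq:i2}.
  By Markov's inequality, there is a $\cC'$ with $Z'(S)>0$ on which each of these four nonnegative variables is at most $8$ times its stated bound.
  Fix this $\cC'$.
  It fixes at most $16D/\eta$ new coordinates, and
  \begin{equation}\label{eq:old}
    Z'(S\setminus U)\leq32\bigl(m2^{5\lambda s}\bigr)^{|U|}Z'(S)\qquad\text{for all }U\subseteq S .
  \end{equation}
  Jensen's inequality, \eqref{eq:g1}, and $32\varepsilon=L/N$ give
  \begin{equation}\label{eq:new}
    \log\frac{Z'(S)}{Z'([m])}
    \leq\sum_{j\notin S}\E_{\mu'}\log\frac1{g(t_j)}
    \leq q(1+2\kappa NL)+2\kappa N^2\cdot32\varepsilon q
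    \leq\lambda q .
  \end{equation}

  \emph{Step 2: choose the new set.}
  Let $S'\subseteq[m]$ maximize $2^{5\lambda(s+1)|S'|}Z'(S')$, and keep the scales $M_j$ for $j\in S'$.
  Maximality gives \eqref{eq:i2} at stage $s+1$.
  Let $q'=m-|S'|$.
  Using \eqref{eq:new}, maximality, $g\leq1$, and \eqref{eq:old} in this order,
  \begin{equation*}
    2^{5\lambda(s+1)q'-\lambda q}Z'(S)
    \leq2^{5\lambda(s+1)q'}Z'([m])
    \leq Z'(S')
    \leq Z'(S\cap S')
    \leq32\bigl(m2^{5\lambda s}\bigr)^{q'}Z'(S).
  \end{equation*}
  Therefore $4\lambda q'\leq(5\lambda-\log m)q'\leq\lambda q+5\leq2\lambda q$.
  So $q'\leq q/2$, which gives \eqref{eq:i1}.
  The same chain shows that $Z'(S')\geq2^{-\lambda q}Z'(S)$.
  Thus $\sum_{\cC'\cap E}w/Z'(S')\leq8\cdot2^{\lambda q}\rho\leq2^{2\lambda q}\rho$, which gives \eqref{eq:i3} because $q\leq2^{-s}m$.

  \emph{Conclusion.}
  At stage $b$, at most $16bD/\eta$ coordinates have been fixed, and \eqref{eq:i1} forces $S=[m]$.
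  Let $\mu^*$ be the distribution of $w_{[m]}$.
  By \eqref{eq:i3} and $g\leq1$, we have $\mu^*(E)\leq2^{\kappa W}\mu(E)$.
  By \eqref{eq:i2} with $U=\{j\}$,
  \begin{equation*}
    \E_{\mu^*}\frac1{g(t_j)}\leq2^{5\lambda b}=2^{5\kappa N^2/6}.
  \end{equation*}
  So \eqref{eq:g2} and Markov's inequality give $\mu^*(|t_j|\leq2^{-N})\leq2^{-\kappa N(N/6-3)}\leq2^{-\kappa}$.

  Draw $x$ from $\mu^*$, and then draw independent bits $\sigma_j$ with $\Pr(\sigma_j=1\mid x)=g^{(1)}(t_j(x))/g(t_j(x))$.
  By \eqref{eq:g3}, $\sigma_j\neq\one\{f_j(x)>0\}$ with probability at most $2^{-\kappa}+9^{-\kappa}$.
  Hence the probability that $x\in E$, or that the pattern of $x$ differs from $\sigma$, is at most $2^{\kappa W}\mu(E)+2m2^{-\kappa}$.
  This bound also holds conditionally on some value of $\sigma$ of positive probability.
  Given that value, $x$ has the distribution of $w\prod_jg^{(\sigma_j)}(t_j)$, which is a weight of degree $D$.
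\end{proof}

\begin{lemma}\label{lem:cell}
  There is a universal constant $C_0\geq1$ with the following property.
  Let $\ell$ and $K$ be positive integers such that
  \begin{equation*}
    n\geq\left(C_0mk^2b^3\right)^\ell\left(K+k^5b^5\right)b .
  \end{equation*}
  Then every $(\ell,m)$-partition of $\{0,1\}^n$ by polynomials of order $k$ has a cell containing more than $3/4$ of some $K$-dimensional subcube.
\end{lemma}

\begin{proof}
  The hypothesis itself implies $k,m\leq n$.
  Let $\kappa_r=8b(4W)^{\ell-r}$.
  For $r=0,\dots,\ell$, we construct a weight of degree $W(\kappa_1+\dots+\kappa_r)$ on a subcube, and a cell $X_r$ at level $r$ of the partition, such that the distribution $\mu_r$ of the weight gives mass at most $2^{-\kappa_r/2}$ to the complement of $X_r$.
  For $r=0$, take the weight $1$ on $X_0=\{0,1\}^n$.
  For $r\geq1$, apply Lemma~\ref{lem:pin} to the polynomials that split $X_{r-1}$, with $\kappa=\kappa_r$ and with $E$ the complement of $X_{r-1}$.
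  The pattern $\sigma$ selects $X_r\subseteq X_{r-1}$, whose complement has mass at most
  \begin{equation*}
    2^{\kappa_rW-\kappa_{r-1}/2}+2m2^{-\kappa_r}\leq(2m+1)2^{-\kappa_r}\leq2^{-\kappa_r/2}.
  \end{equation*}

  All these weights have degree at most $D\coloneqq2W\kappa_1=4b(4W)^\ell$.
  Recall that $W=O(mk^2b^3)$ and $1/\eta=O(k^5b^4)$.
  For $C_0$ large enough, the hypothesis gives $16b\ell D/\eta\leq n/2$ and $200KD\leq n$.
  So at least $n/2$ coordinates remain free.
  By Lemma~\ref{lem:inf}(a), the set $I$ of the $K$ least influential ones satisfies $\sum_{i\in I}\Inf_i(\mu_\ell)\leq2KD/n\leq1/100$.
  If $X_\ell$ contained at most $3/4$ of every $I$-fiber, Lemma~\ref{lem:inf}(b) would give $\mu_\ell(X_\ell)\leq(\sqrt{3/4}+1/10)^2<0.94$.
  But $\mu_\ell(X_\ell)\geq1-2^{-4b}>0.99$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For (a) and (b), fix $x_n=0$.
  By Lemma~\ref{lem:rep}, the partition defining $u$ pulls back under $Y$ to an $(\ell,m)$-partition of $\{0,1\}^{n-1}$ by polynomials of order $2h$.
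  On a cell where $u=P/Q$, the output has the sign of $\Delta^{2p}P(Y)Q(Y)$, a polynomial of degree at most $2hp$.
  After subtracting a small positive constant, this polynomial is positive on the odd points of the cell, negative on its even points, and nonzero on the whole cube.

  (a) We may assume $n\geq3$.
  \citet{abfr} showed that the sign of a polynomial of degree at most $r<K$ disagrees with parity on at least $\sum_{i\leq(K-r-1)/2}\binom Ki$ points of $\{0,1\}^K$.
  Since $\binom Ki\leq2^K/\sqrt K$, this is at least a $1/2-(r+1)/\sqrt K$ fraction of the points.
  For $r=2hp$ and $K=(12hp)^2$, the fraction is at least $1/4$.
  Parity restricts to parity or its negation on each subcube, so no cell contains more than $3/4$ of a $K$-dimensional subcube.
  Hence the hypothesis of Lemma~\ref{lem:cell} fails for $n-1$ bits and $k=2h$:
  \begin{equation*}
    n-1<\left(4C_0mh^2b^3\right)^\ell\left(144h^2p^2+32h^5b^5\right)b,\qquad\text{where }b\leq3\log n .
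  \end{equation*}
  As $\ell\geq1$, the constants can be absorbed into $C$.

  (b) There is only one cell, and a polynomial that sign-represents parity on $n-1$ bits has degree at least $n-1$~\citep{mp}.
  So $2hp\geq n-1$.

  (c) Let $s$ be the number of positions $i<n$ with $x_i\neq x_n$.
  The parity of $x$ is that of $s+nx_n$.
  In head $j$, give position $i<n$ the unnormalized attention weight $2$ if $x_i\neq x_n$ and $1$ otherwise, and give position $n$ the weight $j$.
  This is possible with orthonormal $\mathsf Q(0),\mathsf Q(1)$.
  Use values $\mathsf V_i(a)=v_a$ for $i<n$ and $\mathsf V_n(a)=v'_a$.
  When $x_n=a$, the head outputs
  \begin{equation*}
    \frac{(2v_{1-a}-v_a)s+(n-1)v_a+jv'_a}{s+n-1+j}.
  \end{equation*}
  The map $(v_0,v_1)\mapsto(2v_1-v_0,2v_0-v_1)$ is invertible, so the numerators for $a=0$ and $a=1$ can be any two affine functions of $s$.
  By partial fractions, we can therefore realize
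  \begin{equation*}
    Y(x)=\frac{\varphi_{x_n}(s)}{\prod_{j=1}^h(s+n-1+j)}
  \end{equation*}
  for any two vectors $\varphi_0,\varphi_1$ of polynomials of degree at most $h$.

  Divide $\{0,\dots,n-1\}$ into at most $(m+1)^\ell$ intervals of at most $2hp+1$ integers each.
  Include $s-i+1/2$, for each $i\in[n]$, as a coordinate of both $\varphi_0$ and $\varphi_1$.
  An $(m+1)$-ary search on these coordinates is an $(\ell,m)$-partition that identifies the interval containing $s$.
  On the interval starting at $s_0$, the product $\pm\prod_{i=1}^{2hp}(s-s_0-i+1/2)$ is nonzero and sign-represents parity, for a choice of sign depending on $x_n$.
  Split it into $2p$ factors of degree $h$, and include each as a coordinate of $\varphi_{x_n}$.
  On the corresponding cell, let $u$ be the product of $p$ of these coordinates divided by the product of the other $p$.
\end{proof}

\begin{remark}
  Parts~(b) and~(c) match exactly when $\ell=0$.
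  For constant $\ell\geq1$, parts~(a) and~(c) have the same power of $m$, but different powers of $h$ and $p$.
  We do not know whether the construction in~(c) is optimal up to logarithmic factors in all three parameters.
\end{remark}

\section{ReLU network post-processing}

Theorem~\ref{thm:main} applies to ReLU networks directly, without approximating them.

\begin{theorem}\label{thm:relu}
  There is a universal constant $C'$ for which the following holds for all $n\geq2$ and $\ell\geq1$.
  If a layer with $h$ heads, post-processed by a ReLU network of width $m$ and depth $\ell$, sign-represents parity on $n$ bits, then
  \begin{equation*}
    (C'm)^\ell\geq\frac{n}{h^{2\ell+5}(\log n)^{3\ell+6}} .
  \end{equation*}
  Conversely, one head suffices whenever $m^\ell\geq n$.
\end{theorem}

\begin{proof}
  Once it is known which gates in the first $r-1$ layers are active, the argument of each gate in layer $r$ is an affine function of the network's input.
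  The activation patterns thus form an $(\ell,m)$-partition by affine functions, and the output is affine on each cell.
  Theorem~\ref{thm:main}(a) with $p=1$ gives the lower bound.

  The converse uses the sawtooth construction~\citep[see][]{telgarsky}.
  A head with uniform attention can output $s/m^\ell\in[0,1]$, where $s=\sum_ix_i$.
  Let $\tau\colon[0,1]\to[0,1]$ linearly interpolate the values $\tau(j/m)=j\bmod2$ for $j=0,\dots,m$.
  It is a linear combination of $m$ ReLU gates.
  For $r\geq1$ and an integer $0\leq a\leq m^r$, we have $\tau(a/m^r)=a'/m^{r-1}$, where $a'$ is the distance from $a$ to the nearest multiple of $2m^{r-1}$.
  Since $a'\equiv a\pmod 2$, applying $\tau$ a total of $\ell$ times maps $s/m^\ell$ to $s\bmod2$.
\end{proof}

\begin{corollary}
  For constant depth $\ell\geq1$ and $h=n^{o(1)}$ heads, the least width of a ReLU network with which a self-attention layer can sign-represent parity on $n$ bits is $n^{1/\ell-o(1)}$.
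  For $h=(\log n)^{O(1)}$, it lies between $n^{1/\ell}/(\log n)^{O(1)}$ and $\lceil n^{1/\ell}\rceil$.
\end{corollary}

\begin{remark}
  The lower bounds use only inputs with $x_n=0$, on which a residual connection adds a constant vector.
  So Theorem~\ref{thm:relu} also covers the one-layer transformers of \citet{kozachinskiy}, whose hidden width equals the embedding dimension.
  To compute parity with $h$ heads, these need embedding dimension $\Omega(n/(h^7\log^9n))$, for every positional encoding and at infinite precision.
\end{remark}

\section*{AI usage}

An AI model (Claude) found the proofs and wrote this note.

\begin{thebibliography}{99}
\small

\bibitem[Aspnes et~al.(1994)]{abfr}
J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich.
The expressive power of voting polynomials.
\emph{Combinatorica}, 14(2):135--148, 1994.

\bibitem[Awerbuch and Kleinberg(2008)]{ak}
B.~Awerbuch and R.~Kleinberg.
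Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Barak et~al.(2017)]{bks}
B.~Barak, P.~K. Kothari, and D.~Steurer.
Quantum entanglement, sum of squares, and the log rank conjecture.
In \emph{STOC}, 2017.

\bibitem[Fox et~al.(2021)]{fks}
J.~Fox, M.~Kwan, and H.~Spink.
Geometric and o-minimal Littlewood--Offord problems.
arXiv:2106.04894, 2021.

\bibitem[Grebennikov and Kwan(2025)]{gk}
A.~Grebennikov and M.~Kwan.
Geometric Littlewood--Offord problems via lattice point counting.
arXiv:2505.24699, 2025.

\bibitem[Hsu(2026)]{hsu}
D.~Hsu.
Lower bounds for one-layer transformers that compute parity.
arXiv:2605.12171, 2026.

\bibitem[Hsu and Xu(2026)]{hsuxu}
D.~Hsu and M.~Xu.
Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.

\bibitem[Jones(2016)]{jones}
C.~Jones.
A noisy-influence regularity lemma for Boolean functions.
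arXiv:1610.06950, 2016.

\bibitem[Kozachinskiy et~al.(2026)]{kozachinskiy}
A.~Kozachinskiy, T.~Steifer, and P.~Wa{\l}\k{e}ga.
Parity, sensitivity, and transformers.
arXiv:2602.05896, 2026.

\bibitem[Massart(2000)]{massart}
P.~Massart.
Some applications of concentration inequalities to statistics.
\emph{Annales de la Facult\'e des Sciences de Toulouse}, 9(2):245--303, 2000.

\bibitem[Minsky and Papert(1969)]{mp}
M.~Minsky and S.~Papert.
\emph{Perceptrons}.
MIT Press, 1969.

\bibitem[Newman(1964)]{newman}
D.~J. Newman.
Rational approximation to $|x|$.
\emph{Michigan Mathematical Journal}, 11(1):11--14, 1964.

\bibitem[OpenAI(2026)]{openai}
OpenAI.
Average sensitivity of polynomial threshold functions.
Preprint, \url{https://github.com/openai/math}, September 2026.

\bibitem[Paturi and Saks(1994)]{paturisaks}
R.~Paturi and M.~E. Saks.
Approximating threshold circuits by rational functions.
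\emph{Information and Computation}, 112(2):257--272, 1994.

\bibitem[Rajaraman et~al.(2026)]{rajaraman}
R.~Rajaraman, R.~Sundaram, and A.~Tesfaye.
The head complexity of Boolean functions in single-layer attention.
arXiv:2609.04046, 2026.

\bibitem[Siu et~al.(1994)]{siu}
K.-Y. Siu, V.~P. Roychowdhury, and T.~Kailath.
Rational approximation techniques for analysis of neural networks.
\emph{IEEE Transactions on Information Theory}, 40(2):455--466, 1994.

\bibitem[Telgarsky(2016)]{telgarsky}
M.~Telgarsky.
Benefits of depth in neural networks.
In \emph{COLT}, 2016.

\bibitem[Viswanathan et~al.(2026)]{viswanathan}
K.~Viswanathan, P.~Dimitrov, S.~Rocca, and S.~Sirikonda.
Formally verified autoresearch for analyzing the expressivity of multi-head attention.
arXiv:2610.25341, 2026.

\bibitem[Warren(1968)]{warren}
H.~E. Warren.
Lower bounds for approximation by nonlinear manifolds.
\emph{Transactions of the American Mathematical Society}, 133(1):167--178, 1968.

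\bibitem[Xie(2026)]{xie}
X.~Xie.
Slicing the hypercube requires $n^{1-o(1)}$ hyperplanes.
arXiv:2612.14138, 2026.

\bibitem[Zhu and Chiang(2026)]{zhuchiang}
Y.~J. Zhu and D.~Chiang.
Exact-solution volume and length generalization in transformers.
arXiv:2610.07676, 2026.

\end{thebibliography}

\end{document}
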